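# Fractional neural networks for general variational inequalities involving monotone couples: the exact critical order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural networks of Anh, Hai and Manh solve a general variational inequality with a monotone couple $(A,F)$ when $A$ is linear and self-adjoint. We ask how much asymmetry of $A$ a network tolerates if its time derivative is replaced by a Caputo derivative of order $a\in(0,1)$. Let $A$ be strongly monotone and Lipschitz continuous, and let $\theta(A)$ be the half-angle of the smallest sector containing the numerical ranges of its Jacobians. If $a<1-2\theta(A)/\pi$, an autonomous network without a Tikhonov term converges strongly on every solvable monotone problem with Lipschitz data. The bound is exact for each continuously differentiable $A$: at any larger order, some strongly monotone problem has a trajectory that oscillates forever. An explicit discretization with a constant step converges strongly in the same range of orders.

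**Keywords:** General variational inequality · Monotone couple · Fractional neural network · Sectorial operator · Strong convergence

**Mathematics Subject Classification:** 47J20 · 49J40 · 34A08

## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $P$ is the metric projection onto a nonempty closed convex set $C\subset H$. For $A,F:H\to H$, the general variational inequality [13] reads

$$\text{find }x^*\in H\text{ with }Fx^*\in C\text{ and }\langle Ax^*,y-Fx^*\rangle\ge0\quad\forall y\in C.\tag{GVI}$$

For any $\mu>0$, its solution set $\mathrm{Sol}(A,F,C)$ consists of the roots of $Fx=P(Fx-\mu Ax)$. The couple $(A,F)$ is *$\gamma$-strongly monotone*, $\gamma>0$, if
$$\langle Ax-Ay,Fx-Fy\rangle\ge\gamma\|x-y\|^2\quad\forall x,y\in H,$$
and *monotone* if this holds with $\gamma=0$. We always assume that $A$ is $\lambda$-strongly monotone and $L_A$-Lipschitz continuous. It is then a bijection with a strongly monotone Lipschitz inverse.

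Anh, Hai and Manh [1] study the network $\dot x=P(Fx-\mu Ax)-Fx$ for strongly monotone couples. For monotone couples they replace $F$ by $F+\alpha(t)I$, with $\alpha(t)\to0$ and $\mu(t)\to\infty$. Their convergence theorems require a linear self-adjoint $A$, and they ask whether this can be dropped. A plane rotation shows that it cannot be dropped altogether (Example 5.1).

We ask a different question: can memory compensate for the asymmetry of $A$? Let $D^a$ be the Caputo derivative of order $a\in(0,1)$. For strongly monotone couples we consider

$$D^ax=P(Fx-\mu Ax)-Fx,\tag{1.1}$$

and for monotone couples its two-layer version

$$D^ax=P(y-\mu Ax)-Fx,\qquad D^ay=P(y-\mu Ax)-y.\tag{1.2}$$

Both networks are autonomous, and neither inverts $A$.

**Question.** *Given $A$, for which orders $a$ do these networks converge for all admissible $F$ and $C$?*

A monotone linear map $M$ has *angle at most* $\theta\in[0,\pi/2)$ if

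$$|\langle Mp,q\rangle-\langle Mq,p\rangle|\le\tan\theta\,\big(\langle Mp,p\rangle+\langle Mq,q\rangle\big)\quad\forall p,q.\tag{1.3}$$

Equivalently, its complex numerical range lies in $\{|\arg z|\le\theta\}$. For a finite-dimensional subspace $E$, let $P_E$ be the orthogonal projection onto $E$. Define $\theta(A)$ as the least $\theta$ such that, for every such $E$, the Jacobian of $P_EA|_E$ satisfies (1.3) almost everywhere. Put

$$a(A):=1-\frac2\pi\,\theta(A).$$

If $A$ is continuously differentiable, $\theta(A)$ is the supremum of the angles of $A'(x)$. If $A$ is a gradient, $\theta(A)=0$. In general the Jacobians satisfy $\|M-\lambda I\|^2\le L_A^2-\lambda^2$, so $\theta(A)\le\arccos(\lambda/L_A)$ and $a(A)>0$.

Condition (1.3) is closed and convex in $M$. It is therefore preserved by mollification and by uniform limits of equi-Lipschitz maps. In particular, it passes from $E$ to the subspaces of $E$.

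We show that $a(A)$ is the critical order. The networks converge for $a<a(A)$, and for each continuously differentiable $A$ they can fail whenever $a>a(A)$. Thus a condition on the individual Jacobians of $A$ decides global convergence.

For linear systems, the link between the order and a spectral sector is Matignon's criterion [12]. The case $A=I$ belongs to the theory of Volterra equations with accretive operators [5], and fractional projection networks appear in [17]. The chain-rule inequalities used for fractional gradient flows [2, 11] need a potential, which $A$ may lack. For couples, the recent higher-order systems in [16] assume strong monotonicity and further inequalities between the constants. The methods of [9, 10] treat monotone couples, but evaluate a warped resolvent at each step. We know of no earlier determination of the critical order for a nonlinear, non-potential $A$.

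Several ideas in the proofs are borrowed. Testing with a noncausal multiplier and factoring it goes back to Zames and Falb [18]; see [15] for the role of potentials in that theory. Writing nonlocal forms as integrals over a half-plane is classical, and [4] gives the weighted version. Lemma 2.2 is a ground-state identity as in [8]. The field in (1.2) is modelled on the proximal augmented Lagrangian flow [6].

Section 2 proves the inequality that replaces the chain rule. Section 3 establishes convergence and sharpness, Section 4 treats the discretization, and Section 5 gives examples.

We now fix notation. Let $I^\sigma$ denote convolution with $t_+^{\sigma-1}/\Gamma(\sigma)$. The Cauchy problem $D^ax=-r$, $x(0)=x_0$, means $x=x_0-I^ar$. On distributions supported in $[0,\infty)$, $I^\sigma$ has an inverse $\partial^\sigma$, with Fourier symbol $(i\omega)^\sigma$. Both operators are *causal*: the output before time $T$ depends only on the input before time $T$.

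We write $(\cdot,\cdot)$ for the inner product of $L^2(\mathbb R;H)$ and the dualities extending it. For $0<\sigma<2$, set

$$\mathcal E_\sigma(f,g)=\frac1{2\pi}\int|\omega|^\sigma\operatorname{Re}\langle\hat f,\hat g\rangle\,d\omega
=c_\sigma\iint\frac{\langle f(t)-f(\tau),g(t)-g(\tau)\rangle}{|t-\tau|^{1+\sigma}}\,dt\,d\tau,\tag{1.4}$$

where $c_\sigma>0$ is continuous in $\sigma$. Let $[f]_\sigma^2=\mathcal E_\sigma(f,f)$, and let $[f]_{\sigma,J}^2$ be the same double integral over $J\times J$. The space $X_\sigma=\{f\in L^2:[f]_\sigma<\infty\}$ is the Sobolev space of order $\sigma/2$. Its elements that vanish on $(-\infty,0)$ form the subspace $X_\sigma^+$.

**Lemma 1.1** (see [7, 8]).

(a) *If $f\in X_\sigma^+$, then $\int_0^\infty t^{-\sigma}\|f\|^2dt\le\frac{\sigma}{2c_\sigma}[f]_\sigma^2$.*

(b) *If $\sigma<1$, $f\in X_\sigma$ and $J$ is an interval, then $[\mathbf 1_Jf]_\sigma\le K_\sigma[f]_\sigma$.*

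(c) *If $\sigma>1$ and $[f]_{\sigma,J}<\infty$, then $f$ has a continuous representative on the interval $J$, and*
$$\|f(t)-f(\tau)\|^2\le K_\sigma|t-\tau|^{\sigma-1}[f]_{\sigma,J}^2\qquad(t,\tau\in J).$$

Part (a) follows by keeping the region $t\tau<0$ in (1.4). Part (b) follows from the fractional Hardy inequality, and (c) is Morrey's inequality.

## 2 A coercivity inequality for non-potential operators

Fix $0<a<a(A)$. For $0<\eta\le\frac14\min\{a,1-a\}$, put

$$\varphi=\frac{\pi a}2,\qquad s=1+\eta,\qquad b=s-a\in(0,1),\qquad\nu=a+\frac b2=\frac{a+s}2.$$

The letters $c,K$ denote positive constants depending only on $a,\theta(A),\lambda,L_A$. They are independent of $\eta$ until $\eta$ is fixed in Lemma 3.3.

For a Lipschitz map $\Phi:H\to H$ with $\Phi(0)=0$, define

$$(\Phi^\sharp W)(t)=t^\eta\,\Phi\big(t^{-\eta}W(t)\big)\quad(t>0),\qquad(\Phi^\sharp W)(t)=0\quad(t\le0).$$

**Lemma 2.1.** *Let $\Phi$ be $\ell$-Lipschitz and $\sigma\in\{b,s\}$. Then $\Phi^\sharp$ maps $X_\sigma^+$ into itself, and $[\Phi^\sharp W]_\sigma\le K\ell[W]_\sigma$.*

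*Proof.* We have $\|\Phi^\sharp W\|\le\ell\|W\|$ pointwise. For $0<\tau<t$,

$$\|\Phi^\sharp W(t)-\Phi^\sharp W(\tau)\|\le\ell\|W(t)-W(\tau)\|+2\ell\big((t/\tau)^\eta-1\big)\|W(\tau)\|.$$

Moreover, $\int_\tau^\infty((t/\tau)^\eta-1)^2(t-\tau)^{-1-\sigma}dt\le K\tau^{-\sigma}$. Insert these bounds in (1.4) and use Lemma 1.1(a). ∎

**Lemma 2.2.** *Let $\Phi$ also be monotone. For all sufficiently small $\eta$, all $V\in X_b^+$ and $R=\Phi^\sharp V$,*

$$\mathcal E_b(V,R)\ge c\int_0^\infty t^{-b}\langle V,R\rangle\,dt\ge0.$$

*Proof.* On $(0,\infty)$ put $v=t^{-\eta}V$, $r=\Phi(v)$ and $g=\langle v,r\rangle\ge0$, and extend these functions by zero. Then

$$\begin{aligned}\langle V(t)-V(\tau),R(t)-R(\tau)\rangle={}&t_+^\eta\tau_+^\eta\langle v(t)-v(\tau),r(t)-r(\tau)\rangle\\&+(t_+^\eta-\tau_+^\eta)\big(t_+^\eta g(t)-\tau_+^\eta g(\tau)\big).\end{aligned}$$

The first term is nonnegative. By symmetry and scaling, the second contributes to (1.4) the amount

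$$2c_b\left(\frac1b+\int_0^\infty\frac{1-\xi^\eta}{|1-\xi|^{1+b}}\,d\xi\right)\int_0^\infty t^{-b}\langle V,R\rangle\,dt.$$

These integrals converge absolutely, by $\eta<b<1$ and Lemma 1.1(a). By dominated convergence, the bracket tends to $1/(1-a)$ as $\eta\to0$. ∎

For $x^*\in H$ write $\tilde Aw=A(x^*+w)-Ax^*$. For $V,W\in X_s$ set

$$Q(V,W)=\frac1{2\pi}\int|\omega|^b\operatorname{Re}\langle\hat V,(i\omega)^a\hat W\rangle\,d\omega,$$

so that $|Q(V,W)|\le[V]_s[W]_s$. The exponent $b$ is chosen to bring the total order of $Q$ close to one. At order one, $Q$ is the sum of a Dirichlet integral and an area integral over a half-plane, and (1.3) compares the two pointwise.

**Theorem 2.3.** *For all sufficiently small $\eta$, all $x^*\in H$ and all $W\in X_s^+$,*

$$Q(\tilde A^\sharp W,W)\ge c\,[W]_s^2.$$

*Proof.* **Step 1: reduction to smooth data.** If $W_j\to W$ in $X_s^+$, then $\tilde A^\sharp W_j\to\tilde A^\sharp W$ in $L^2$, and hence weakly in $X_s$ by Lemma 2.1. Both sides of the inequality therefore pass to the limit. By density we may take $W\in C_c^\infty((0,\infty);E)$, where $E$ is a finite-dimensional subspace containing $x^*$.

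We may then replace $\tilde A$ by $\Phi=P_E\tilde A|_E$. After mollifying $\Phi$ and subtracting its value at $0$, we may assume that $\Phi$ is smooth. Each Jacobian $M$ of $\Phi$ satisfies $\|M\|\le L_A$, $\langle Mp,p\rangle\ge\lambda\|p\|^2$, and (1.3) with $\theta=\theta(A)$. Put $V=\Phi^\sharp W$.

**Step 2: harmonic extension.** On the half-plane of points $z=(t,y)$ with $y>0$, define

$$\hat U(\omega,y)=e^{-|\omega|y}\hat W(\omega),\qquad\hat S=|\omega|^\eta\hat U,\qquad Y=|z|^\eta\,\Phi(|z|^{-\eta}U).$$

The functions $U$ and $S$ are harmonic, and $Y(\cdot,0)=V$. Introduce the rotated gradient

$$\nabla_\varphi f=(\cos\varphi\,f_t+\sin\varphi\,f_y,\ \cos\varphi\,f_y-\sin\varphi\,f_t).$$

The field $\nabla_\varphi S$ is divergence free, and
$$|\omega|^b(i\omega)^a=|\omega|^\eta(|\omega|\cos\varphi+i\omega\sin\varphi).$$
Hence the divergence theorem gives

$$Q(V,W)=\int\langle V,\sin\varphi\,S_t-\cos\varphi\,S_y\rangle\big|_{y=0}\,dt=\iint_{y>0}\langle\nabla Y,\nabla_\varphi S\rangle.\tag{2.1}$$

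The origin causes no difficulty, because $U=O(|z|)$ there and so $Y$ is locally Lipschitz. At infinity $Y=O(1/|z|)$ and $\nabla S\to0$, so the flux through large semicircles tends to zero.

**Step 3: two small errors.** Let $\|f\|_*^2=\iint_{y>0}y^{-\eta}\|f\|^2$. Plancherel's theorem gives

$$\|\nabla U\|_*^2=2^\eta\Gamma(1-\eta)[W]_s^2\ge[W]_s^2,\qquad\|y^\eta\nabla S-\nabla U\|_*=\delta_\eta\|\nabla U\|_*,\tag{2.2}$$

where

$$\delta_\eta^2=\frac{\int_0^\infty(\xi^\eta-1)^2\xi^{-\eta}e^{-2\xi}d\xi}{\int_0^\infty\xi^{-\eta}e^{-2\xi}d\xi}\longrightarrow0\qquad(\eta\to0).$$

Next, $U$ vanishes on the negative $t$-axis. On each semicircle about the origin, with polar angle $\vartheta$, we therefore have

$$\sup\|U\|^2\le\pi\int_0^\pi\|U_\vartheta\|^2(\sin\vartheta)^{-\eta}d\vartheta.$$

Integration yields $\|U/|z|\|_*\le K\|\nabla U\|_*$. With $M=\Phi'(|z|^{-\eta}U)$, the chain rule reads

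$$\nabla Y=M\nabla U+\eta\,(Y-MU)\,\nabla\log|z|.$$

Since $\|Y-MU\|\le2L_A\|U\|$, we obtain

$$\|\nabla Y-M\nabla U\|_*\le K\eta\|\nabla U\|_*.\tag{2.3}$$

**Step 4: the main term.** Apply (1.3) with $p=U_t$ and $q=U_y$:

$$\begin{aligned}\langle M\nabla U,\nabla_\varphi U\rangle&=\cos\varphi\,\big(\langle Mp,p\rangle+\langle Mq,q\rangle\big)+\sin\varphi\,\big(\langle Mp,q\rangle-\langle Mq,p\rangle\big)\\&\ge c_0\|\nabla U\|^2,\qquad c_0=\lambda\,\frac{\cos(\varphi+\theta)}{\cos\theta}.\end{aligned}$$

Here $c_0>0$ precisely because $a<a(A)$. Write the last integrand of (2.1) as $y^{-\eta}\langle\nabla Y,y^\eta\nabla_\varphi S\rangle$. By (2.2) and (2.3) it is absolutely integrable, and

$$Q(V,W)\ge\big(c_0-L_A\delta_\eta-K\eta(1+\delta_\eta)\big)\|\nabla U\|_*^2.$$

For small $\eta$, the right side is at least $\frac12c_0[W]_s^2$. ∎

## 3 Fractional neural network

Both networks will be reduced to the Cauchy problem

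$$D^ax=-Gx,\qquad x(0)=x_0.\tag{3.1}$$

**Assumption 3.1.**

- **(A1)** $A$ is $\lambda$-strongly monotone and $L_A$-Lipschitz continuous, and $0<a<a(A)$.
- **(A2)** $G:H\to H$ is $L_G$-Lipschitz continuous, and the couple $(A,G)$ is monotone.
- **(A3)** $G$ has a zero.

The operator $B=GA^{-1}$ is monotone and continuous, hence maximal monotone. Its zero set $\mathcal C=A(G^{-1}(0))$ is therefore closed and convex, and its graph is sequentially closed in the weak–strong topology [3]. The strongly monotone variational inequality for $u\mapsto A^{-1}u-x_0$ on $\mathcal C$ has a unique solution. Thus exactly one zero $x^\dagger$ of $G$ satisfies

$$\langle x^\dagger-x_0,u-Ax^\dagger\rangle\ge0\quad\forall u\in\mathcal C.\tag{3.2}$$

Below, $x^*$ is any zero of $G$. We write $d=x_0-x^*$, $w=x-x^*$ and $\tilde Bv=B(Ax^*+v)$.

**Lemma 3.1.** *Problem (3.1) has a unique continuous global solution. It is locally absolutely continuous, and $\|\dot x(t)\|=O(t^{a-1})$ on bounded intervals.*

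*Proof.* Picard iteration converges on every bounded interval, since $(L_GI^a)^k1=L_G^kt^{ka}/\Gamma(1+ka)$. This gives existence and uniqueness.

Extend $x$ by $x_0$ for $t<0$, and put $\Delta(t)=\|x(t)-x(t-\delta)\|$ for $\delta>0$. Subtracting the two integral equations gives

$$\Delta\le\|Gx_0\|\,I^a\mathbf 1_{(0,\delta)}+L_GI^a\Delta\le\frac{\|Gx_0\|}{\Gamma(1+a)}\,\delta\,t^{a-1}+L_GI^a\Delta.$$

Iterating this inequality yields $\Delta(t)=O(\delta t^{a-1})$ on bounded intervals. ∎

The next lemma multiplies the equation by the weight $t^\eta$.

**Lemma 3.2.** *Let $r\in L^\infty(0,1;H)$, and let $x=x_0-I^ar$ be absolutely continuous on $[0,1]$. Suppose that $W\in X_s^+$ and $R\in X_b^+$ agree on $(0,1)$ with $t^\eta w$ and $t^\eta r$, respectively. Then every $\Xi\in X_a$ supported in $[0,1]$ satisfies*

$$\left|(\Xi,\partial^\nu W)+(\Xi,\partial^{b/2}R)-k_\eta\int_0^1t^{\eta-\nu}\langle\Xi,d\rangle\,dt\right|\le K\eta\,[\Xi]_a[W]_s,$$

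*where $k_\eta>0$ depends only on $a$ and $\eta$.*

*Proof.* Let $\beta$ be the probability measure on $(0,1)$ with density $\zeta^{-a}(1-\zeta)^{a-1}/(\Gamma(a)\Gamma(1-a))$. Put

$$\psi(\xi)=\int\big(\xi+(1-\xi)\zeta\big)^\eta\,d\beta(\zeta).$$

Then $\psi(1)=1$, $\psi(0)>0$, and

$$0\le\psi'(\xi)\le\eta\int\frac{d\beta(\zeta)}{\max\{\xi,\zeta\}}\le\eta\,\xi^{-(1+a)/2}\int\zeta^{-(1-a)/2}d\beta(\zeta).$$

Hence $\kappa(\xi)=\xi^{-\eta}\psi'(\xi)$ satisfies $\int_0^1\kappa\le K\eta$.

Since $r=-I^{1-a}\dot x$, Fubini's theorem gives
$$I^a(t^\eta r)(t)=-t^\eta\int_0^t\psi(\tau/t)\dot x(\tau)\,d\tau.$$
Integrating by parts, we find on $(0,1)$ that

$$W(t)-\int_0^1\kappa(\xi)W(\xi t)\,d\xi+I^aR(t)=\psi(0)\,t^\eta d.$$

Apply the causal operator $\partial^\nu$ and test with $\Xi\in C_c^\infty((0,1);H)$. We have $\partial^\nu I^aR=\partial^{b/2}R$, and $\partial^\nu t^\eta$ is a positive multiple of $t^{\eta-\nu}$. Also,

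$$|(\Xi,\partial^\nu f)|\le[\Xi]_a[f]_s,\qquad[W(\xi\,\cdot)]_s=\xi^{\eta/2}[W]_s\le[W]_s.$$

This proves the claim for smooth $\Xi$.

Since $a+2\eta-2\nu=\eta-1$, Lemma 1.1(a) gives

$$\int_0^\delta t^{\eta-\nu}\|\Xi\|\,dt\le K\eta^{-1/2}\delta^{\eta/2}[\Xi]_a.\tag{3.3}$$

All terms are therefore continuous in $\Xi\in X_a$, and the general case follows by density. ∎

**Lemma 3.3.** *Under Assumption 3.1 there are $\eta>0$ and a nonnegative $\rho\in L^1(0,1)$, depending only on $a,\theta(A),\lambda,L_A$, such that the solution of (3.1) satisfies*

$$\|w(T)-\xi^\eta w(\xi T)\|^2\le K(1-\xi)^\eta\int_0^1\rho(t)\,\langle Ax(Tt)-Ax^*,d\rangle\,dt\tag{3.4}$$

*for all $T>0$ and $\xi\in[0,1]$.*

*Proof.* The function $x(T\,\cdot)$ solves (3.1) with $T^aG$ in place of $G$. Our constants do not depend on $G$, so we may take $T=1$.

**Step 1: continuation beyond $t=1$.** Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $[0,1]$, and put $W_0=\chi\,t_+^\eta w$. By Lemma 3.1, $\|\dot W_0\|=O(t^{\eta-1})$. Since $2\eta-s>-1$, formula (1.4) shows that $W_0\in X_s^+$. Define

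$$Z=\mathbf 1_{[0,1]}\,\partial^{b/2}(\tilde A^\sharp W_0),\qquad V=I^{b/2}Z,\qquad W=(\tilde A^{-1})^\sharp V.$$

Lemma 1.1(b) gives $Z\in X_a$. As $\hat Z$ is bounded and $b<1$, we have $V\in L^2$. Thus $V\in X_s^+$, with $[V]_s=[Z]_a$. By Lemma 2.1,
$$W\in X_s^+,\qquad V=\tilde A^\sharp W,\qquad [Z]_a\le K[W]_s.$$
By causality, $V=t^\eta(Ax-Ax^*)$ and $W=t^\eta w$ on $[0,1]$.

**Step 2: the forcing term.** Put $j(\tau)=\int_0^\tau\langle Z,d\rangle\,dt=I^{1-b/2}\langle V,d\rangle(\tau)$. Two applications of Fubini's theorem give

$$\begin{aligned}k_\eta\int_0^1t^{\eta-\nu}\langle Z,d\rangle\,dt&=k_\eta\Big(j(1)+(\nu-\eta)\int_0^1j(\tau)\tau^{\eta-\nu-1}d\tau\Big)\\&=\int_0^1\rho(t)\langle Ax(t)-Ax^*,d\rangle\,dt,\end{aligned}$$

where

$$\rho(t)=\frac{k_\eta t^\eta}{\Gamma(1-b/2)}\Big((1-t)^{-b/2}+(\nu-\eta)\int_t^1(\tau-t)^{-b/2}\tau^{\eta-\nu-1}d\tau\Big)\ge0.$$

This function is integrable, because it is $O(t^{\eta-1})$ near $0$ and $O((1-t)^{-b/2})$ near $1$.

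**Step 3: testing with $Z$.** Since $Z=\partial^{b/2}V$, we have $(Z,\partial^\nu W)=Q(V,W)$. Fix $\eta$ so small that Lemma 2.2 and Theorem 2.3 apply, and that the error $K\eta[Z]_a[W]_s$ of Lemma 3.2 is at most half the lower bound of Theorem 2.3. For every $R$ as in Lemma 3.2 we then obtain

$$c[W]_s^2+(Z,\partial^{b/2}R)\le\int_0^1\rho(t)\langle Ax(t)-Ax^*,d\rangle\,dt.\tag{3.5}$$

Take $R=\tilde B^\sharp V$, which equals $t^\eta Gx$ on $[0,1]$. By Lemma 2.2, $(Z,\partial^{b/2}R)=\mathcal E_b(V,R)\ge0$. Applying Lemma 1.1(c) to $W(1)-W(\xi)$ proves (3.4). ∎

With $\xi=0$, estimate (3.4) is an averaged form of the inequality satisfied by the Tikhonov path in the proof of [1, Lemma 3.2]. This is why no regularization term is needed.

**Theorem 3.4.** *Under Assumption 3.1, the solution of (3.1) converges strongly to the point $x^\dagger$ of (3.2). Moreover, $\sup_t\|x(t)-x^*\|\le K\|x_0-x^*\|$ for every zero $x^*$ of $G$.*

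*Proof.* Taking $\xi=0$ in (3.4) gives $\|w(T)\|^2\le K\|d\|\sup_{t\le T}\|w(t)\|$. This proves the uniform bound. Using (3.4) again, together with $1-\xi^\eta\le(1-\xi)^{\eta/2}$, we get

$$\|x(T)-x(\xi T)\|\le K\|d\|(1-\xi)^{\eta/2}.\tag{3.6}$$

Next, $\int_0^tGx=I^{1-a}(x_0-x)(t)$ has norm at most $K\|d\|t^{1-a}$. Compare $Gx(T)$ with the mean of $Gx$ over $[(1-\delta)T,T]$. By (3.6),

$$\|Gx(T)\|\le K\|d\|\big(\delta^{-1}T^{-a}+L_G\delta^{\eta/2}\big)\qquad(0<\delta<1).$$

Letting $T\to\infty$ and then $\delta\to0$ shows that $B(Ax(T))=Gx(T)\to0$.

Every weak sequential cluster point of the bounded curve $Ax(T)$ therefore lies in $\mathcal C$. By (3.2),

$$\limsup_{T\to\infty}\,\langle Ax(T)-Ax^\dagger,x_0-x^\dagger\rangle\le0.$$

Now take $x^*=x^\dagger$ and $\xi=0$ in (3.4). The integrand is bounded in absolute value by a multiple of $\rho$. Fatou's lemma gives $\limsup_{T\to\infty}\|x(T)-x^\dagger\|^2\le0$. ∎

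We return to the general variational inequality.

**Theorem 3.5.** *Assume (A1), and let $F$ be $L_F$-Lipschitz continuous.*

(i) *Let $(A,F)$ be monotone, $\mathrm{Sol}(A,F,C)\ne\emptyset$ and $\mu>0$. From any $(x_0,y_0)$, network (1.2) converges strongly to $(x^\dagger,Fx^\dagger)$. Here $x^\dagger$ is the unique solution of (GVI) such that*
$$\langle x^\dagger-x_0,Ax-Ax^\dagger\rangle+\mu^{-1}\langle Fx^\dagger-y_0,Fx-Fx^\dagger\rangle\ge0\quad\forall x\in\mathrm{Sol}(A,F,C).$$

(ii) *Let $(A,F)$ be $\gamma$-strongly monotone and $\mu\ge L_F^2/(4\gamma)$. Then every trajectory of (1.1) converges strongly to the unique solution of (GVI).*

*Proof.* Write $\Delta$ for the difference of the values at two points.

(i) On $H\times H$, put $p=P(y-\mu Ax)$ and

$$\mathbf A(x,y)=(Ax,y/\mu),\qquad\mathbf G(x,y)=(Fx-p,\ y-p).$$

Both maps are Lipschitz, and $\mathbf A$ is strongly monotone. Checking (1.3) on subspaces $E\times E$ gives $\theta(\mathbf A)\le\theta(A)$. Firm nonexpansiveness of $P$ means $\langle\Delta y-\mu\Delta A,\Delta p\rangle\ge\|\Delta p\|^2$. Consequently,

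$$\langle\Delta\mathbf A,\Delta\mathbf G\rangle\ge\langle\Delta A,\Delta F\rangle+\mu^{-1}\|\Delta y-\Delta p\|^2\ge0.$$

The zeros of $\mathbf G$ are the pairs $(x,Fx)$ with $x\in\mathrm{Sol}(A,F,C)$. Apply Theorem 3.4.

(ii) A unique solution exists by [1, Theorem 2.2]. Put $p=P(Fx-\mu Ax)$ and $Gx=Fx-p$. Firm nonexpansiveness gives

$$\mu\langle\Delta A,\Delta p\rangle\le\langle\Delta F,\Delta p\rangle-\|\Delta p\|^2\le\tfrac14\|\Delta F\|^2.$$

Thus $\langle\Delta A,\Delta G\rangle\ge\big(\gamma-L_F^2/(4\mu)\big)\|\Delta x\|^2\ge0$, and Theorem 3.4 applies. ∎

**Remark 3.1.** Unlike [1], Theorem 3.5 assumes neither weak-to-weak continuity nor convexity of $A(\mathrm{Sol}(A,F,C))$. If $x_0=0$ and $F$ is constant on the solution set, the limit is the solution selected by the bilevel problem of [1].

The bound on the order cannot be improved for any smooth $A$. We use the Mittag-Leffler function $E_a(z)=\sum_{k\ge0}z^k/\Gamma(1+ak)$. The solution of $D^a\xi=z\xi$ is $E_a(zt^a)\xi(0)$. By [14, Theorem 1.3],

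$$E_a(e^{-i\pi a/2}t^a)=a^{-1}e^{-it}+O(t^{-a})\qquad(t\to\infty).\tag{3.7}$$

**Theorem 3.6.** *Let $A$ be strongly monotone, Lipschitz and continuously differentiable, and let $a(A)<a<1$. There is a Lipschitz operator $F$, with $(A,F)$ strongly monotone, for which the following holds. For $C=\{0\}$ and every $\mu>0$, each of the networks (1.1) and (1.2) has a trajectory whose $x$-component is bounded and does not converge, even weakly.*

*Proof.* For $C=\{0\}$, the $x$-equation of both networks is $D^ax=-Fx$. Let $\varphi=\pi a/2$. Since $\theta(A)>\pi/2-\varphi$, there are $x^*,p,q$ for which $M=A'(x^*)$ violates (1.3) with $\tan\theta=\cot\varphi$. The vectors $p,q$ then span a plane $E$.

Choose a basis of $E$ that is orthonormal for the symmetric part of $\langle M\cdot,\cdot\rangle$, and use it to identify $E$ with $\mathbb C$. With a suitable orientation,

$$\langle M\xi,\xi'\rangle=\operatorname{Re}(\bar\xi\xi')+\tau\operatorname{Im}(\bar\xi\xi'),\qquad\tau\ge0.$$

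This form satisfies (1.3) with $\tan\theta=\tau$, so $\tau>\cot\varphi$. Hence the map $\Lambda\xi=-e^{-i\varphi}\xi$ satisfies

$$\langle M\xi,\Lambda\xi\rangle=(\tau\sin\varphi-\cos\varphi)|\xi|^2>0\qquad(\xi\ne0).$$

By continuity of $A'$, there are $\gamma>0$ and a disc $\mathcal D\subset x^*+E$ centred at $x^*$ such that

$$\langle Ax-Ax',\Lambda(x-x')\rangle\ge\gamma\|x-x'\|^2\quad\forall x,x'\in\mathcal D.$$

Define $B(Ax)=\Lambda(x-x^*)$ for $x\in\mathcal D$. This map is strongly monotone and Lipschitz on $A(\mathcal D)$, so $I-\epsilon B$ is a strict contraction there for small $\epsilon>0$. By the Kirszbraun–Valentine theorem [3], the contraction extends to $H$ with the same constant. This extends $B$ to a strongly monotone Lipschitz operator on $H$.

Put $F=BA$. The couple $(A,F)$ is strongly monotone, and $Fx=\Lambda(x-x^*)$ on $\mathcal D$. For small $\xi_0\ne0$, the curve

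$$x(t)=x^*+E_a(e^{-i\varphi}t^a)\,\xi_0$$

stays in $\mathcal D$ by (3.7), so it solves $D^ax=-Fx$. By (3.7) again, it has no limit. It lies in a plane, so it has no weak limit either. ∎

## 4 Discretization of the neural network

Freezing $Gx$ on intervals of length $h$ in (3.1) gives the explicit fractional Euler scheme

$$x^k=x_0-\frac{h^a}{\Gamma(1+a)}\sum_{j=0}^{k-1}\big((k-j)^a-(k-j-1)^a\big)\,Gx^j,\qquad x^0=x_0.\tag{4.1}$$

Through the reductions in Theorem 3.5, it applies to both (1.1) and (1.2).

**Theorem 4.1.** *Under Assumption 3.1 there is $\varepsilon_0>0$, depending only on $a,\theta(A),\lambda,L_A$, with the following property. If $L_Gh^a\le\varepsilon_0$, then $x^k\to x^\dagger$ strongly, and every zero $x^*$ of $G$ satisfies*

$$\frac1N\sum_{j=0}^{N-1}\langle Ax^j-Ax^*,Gx^j\rangle\le\frac{K\|x_0-x^*\|^2}{(Nh)^a}\qquad(N=1,2,\dots).\tag{4.2}$$

*Proof.* Put $\varepsilon=L_Gh^a$ and assume $\varepsilon\le1$. Let $\bar x=x^j$ on $[jh,(j+1)h)$, and let $x=x_0-I^a(G\bar x)$. Then $x(kh)=x^k$.

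The function $x-x_0$ is a locally finite sum of vector multiples of $(t-jh)_+^a$. Hence $x$ is locally absolutely continuous. Since both $a$ and $\eta$ exceed $\eta/2$, the function $t_+^\eta w$ belongs locally to $X_s$.

Fix $T\ge h$, put $N=T/h$, and rescale time by $T$. The nodes become $t_j=j/N$, and $G$ is replaced by $T^aG$, which is $\varepsilon N^a$-Lipschitz. We keep the same letters in Steps 1–3. Construct $Z,V,W$ from $x$ as in Lemma 3.3, and set

$$R=\tilde B^\sharp V,\qquad m=[W]_s+N^{-\eta/2}\|d\|.$$

**Step 1: the sampling error.** For an $\ell$-Lipschitz map $\Phi$ with $\Phi(0)=0$, let
$$e=\mathbf 1_{[0,1)}\,t^\eta\big(\Phi(\bar x-x^*)-\Phi(w)\big).$$
We claim that

$$[e]_b\le K\ell N^{-a/2}m.\tag{4.3}$$

On $J_j=[t_j,t_{j+1})\cap[0,1)$ we have $e=t^\eta\Phi(w(t_j))-\Phi^\sharp W$. Scaling gives
$$[t^\eta]_{s,J_j}^2\le KN^{-\eta}(1+j)^{2\eta-2}.$$
Lemma 1.1(c) gives $\|w(t_j)\|^2\le K(N/j)^\eta[W]_s^2$ for $1\le j<N$, while $w(0)=d$. Together with Lemma 2.1, these bounds yield

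$$\sum_j[e]_{s,J_j}^2\le K\ell^2m^2.$$

Since $e(t_j)=0$, Lemma 1.1(c) also gives $\sup_{J_j}\|e\|^2\le KN^{-\eta}[e]_{s,J_j}^2$. In (1.4), separate the pairs in a common cell from the others. As $s-b=\eta+1-b=a$, we get

$$[e]_b^2\le\sum_j\Big([e]_{b,J_j}^2+K\int_{J_j}\frac{\|e(t)\|^2\,dt}{\operatorname{dist}(t,\partial J_j)^b}\Big)\le KN^{-a}\sum_j[e]_{s,J_j}^2.$$

This proves (4.3). Denote by $e_A$ and $e_G$ the errors for $\Phi=\tilde A$ and $\Phi=G(x^*+\cdot)$.

**Step 2: a bound on the operator term.** The function $R+e_G$ equals $t^\eta G\bar x$ on $(0,1)$, so it is admissible in Lemma 3.2 and in (3.5). Put

$$Y_1=\mathbf 1_{[0,1]}\partial^{b/2}R,\qquad Y_2=\mathbf 1_{[0,1]}\partial^{b/2}e_G,\qquad Y=Y_1+Y_2.$$

Lemmas 1.1(b) and 2.1 give $[Y_1]_a\le K\varepsilon N^am$, and (4.3) gives $\|Y_2\|_{L^2}\le K\varepsilon N^{a/2}m$.

Apply Lemma 3.2 with $\Xi=Y_1$. Estimate the forcing integral by (3.3) on $(0,1/N)$ and by the Cauchy–Schwarz inequality on $(1/N,1)$. The result is

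$$(Y_1,Y)\le K[Y_1]_a\,m+KN^{(a-\eta)/2}\|d\|\,\|Y_1\|_{L^2}.$$

Since $\|Y_1\|_{L^2}^2=(Y_1,Y)-(Y_1,Y_2)$, it follows that

$$N^{-a/2}\|Y\|_{L^2}\le K\sqrt\varepsilon\,m+KN^{-\eta/2}\|d\|.\tag{4.4}$$

**Step 3: monotonicity at the sampled points.** Let
$$\bar Z=Z+\mathbf 1_{[0,1]}\partial^{b/2}e_A,\qquad\bar V=I^{b/2}\bar Z\in X_b^+.$$
On $(0,1)$ we have $\bar V=t^\eta(A\bar x-Ax^*)$ and $\tilde B^\sharp\bar V=R+e_G$. Causality, Lemma 2.2 and $2\eta<b$ give

$$(\bar Z,Y)=\mathcal E_b(\bar V,\tilde B^\sharp\bar V)\ge c\int_0^1\langle A\bar x-Ax^*,G\bar x\rangle\,dt\ge0.$$

By (4.3) and (4.4),

$$|(\bar Z-Z,Y)|\le K\sqrt\varepsilon\,m^2+Km\,N^{-\eta/2}\|d\|.$$

Insert these two estimates in (3.5). For small $\varepsilon_0$, Young's inequality lets us absorb the errors involving $[W]_s$. With $x$, $\bar x$ and $G$ in their original scaling, we obtain

$$\begin{aligned}c[W]_s^2+cT^{a-1}\int_0^T\langle A\bar x-Ax^*,G\bar x\rangle\,dt\le{}&\int_0^1\rho(t)\langle Ax(Tt)-Ax^*,d\rangle\,dt\\&+K(h/T)^\eta\|d\|^2.\end{aligned}\tag{4.5}$$

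**Step 4: conclusion.** By (4.5), estimate (3.4) holds for $T\ge h$ with $K(h/T)^\eta\|d\|^2$ added to the integral. Also, $\|w\|\le3\|d\|$ on $[0,h]$. As in Theorem 3.4, we deduce $\sup\|w\|\le K\|d\|$ and, for $T\ge h$, estimate (3.6).

Now $\int_0^tG\bar x=I^{1-a}(x_0-x)(t)=O(t^{1-a})$. On $[(1-\delta)T,T]$, the values of $\bar x$ have the form $x(\xi T)$ with $1-\xi\le\delta+h/T$. The averaging argument of Theorem 3.4 therefore gives $Gx(T)\to0$. The added term tends to zero, so the last part of that proof gives $x(T)\to x^\dagger$.

Finally, the right side of (4.5) is at most $K\|d\|^2$. Taking $T=Nh$ with integer $N$ gives (4.2). ∎

**Remark 4.1.** Suppose that $(A,G)$ is $\gamma$-strongly monotone and $L_Gh^a=\varepsilon_0$. By (4.2), the average of the first $O((L_G/\gamma)^{1/a})$ iterates halves the distance to the solution. Restarting from this average gives linear convergence.

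## 5 Examples

**Example 5.1.** Regard $H=\mathbb C$ as a real space. Let $C=\{0\}$, $Ax=e^{i\theta}x$ and $Fx=ie^{i\theta}x$, where $0<\theta<\pi/2$. The couple is monotone, the only solution is $0$, and $\theta(A)=\theta$. For $x_0\ne0$ and any $\alpha(t)\to0$, the regularized network of [1] gives

$$|x(t)|=|x_0|\exp\Big(t\sin\theta-\int_0^t\alpha(u)\,du\Big)\longrightarrow\infty.$$

The fractional trajectory $E_a(-ie^{i\theta}t^a)x_0$ tends to $0$ for $a<1-2\theta/\pi$. At $a=1-2\theta/\pi$ it approaches a circle, by (3.7). So the endpoint cannot be included in Theorem 3.5(i).

**Example 5.2.** Let $A=\nabla f+S$, where $f$ is $\lambda$-strongly convex with a Lipschitz gradient, and $S$ is a bounded skew-adjoint operator. Then $\tan\theta(A)\le\|S\|/\lambda$, however badly conditioned $f$ is. For instance, on $\mathbb R^2$ take

$$Ax=x+k\,(x_1-\sin x_1,\ x_2-\sin x_2)+(-x_2,x_1),\qquad k\ge0.$$

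The symmetric part of $A'(x)$ is $\operatorname{diag}(d_1,d_2)$, with $d_i=1+k(1-\cos x_i)$. The angle of $A'(x)$ has tangent $1/\sqrt{d_1d_2}$, whose maximum is $1$. Thus the critical order is exactly $1/2$ for every $k$. By contrast, the order $\frac2\pi\arcsin(\lambda/L_A)$ guaranteed by the constants $\lambda$ and $L_A$ alone tends to $0$ as $k\to\infty$.

## 6 Conclusions

A Caputo derivative of sufficiently low order replaces both the self-adjointness of $A$ and the Tikhonov term in neural networks for monotone general variational inequalities. For each continuously differentiable $A$, the critical order equals $1-2\theta(A)/\pi$. Below it, both the network and its explicit discretization converge strongly in any real Hilbert space, and this part needs no differentiability.

**Open questions.** *Does Theorem 3.6 hold when $A$ is only Lipschitz continuous? For which nonlinear $A$ does convergence persist at the critical order itself?*
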